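# The Complexity of Maximum Likelihood Estimation in Three-Parameter Weibull Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the three-parameter Weibull distribution with unknown scale, unknown shape $w\ge1$, and a location that is an unrestricted affine function of any number of covariates. The likelihood is not concave. We show that for complete samples admitting no exact fit, a point whose log-likelihood is within $\varepsilon$ of the global supremum can be found in time polynomial in the input size and $\log(1/\varepsilon)$. This extends to right censored samples that satisfy a covering condition. Under arbitrary right censoring, time polynomial in the input size and $1/\varepsilon$ suffices, but high precision is NP-hard, even with a single censoring time. So is approximating an optimal coefficient vector within a fixed distance. The hardness result holds for every log-concave location–scale family with one unknown shape parameter that satisfies natural regularity conditions.

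**Key words:** Global optimization, projection, computational complexity, maximum likelihood estimation, Weibull regression, censoring.

## 1. Introduction

Fitting a three-parameter Weibull distribution by maximum likelihood is a global optimization problem. In many applications the location parameter depends linearly on covariates. This is the nonregular regression model of Smith [17]. After a change of sign it is also the generalized extreme value model with linear location (Coles [2]), with shapes $w\ge1$ corresponding to extreme value indices in $[-1,0)$. The number of unknowns is then part of the input.

Work on the global maximum has mostly concerned samples without covariates. It follows three lines: (i) study of the roots of the likelihood equations, by Rockette, Antle and Klimko [15] and Tzavelas [18]; (ii) large-sample guarantees under the model, by Zhang and Shaby [20], who also suggest searching over the shape; and (iii) search over the location, by Panchang and Gupta [12] and by Gourdin, Hansen and Jaumard [4]. The branch-and-bound algorithm of [4] finds an $\varepsilon$-optimal value in a number of iterations bounded by a data-dependent multiple of $1/\varepsilon$. Its authors report that it adapts easily to censored samples.

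With covariates, the problem is convex once the shape is fixed (Burridge [1], Pratt [14]), so only one variable causes difficulty. This does not settle its complexity. Quadratic programs with one negative eigenvalue can be approximated in time polynomial in $1/\varepsilon$ (Vavasis [19]), yet they are NP-hard (Pardalos and Vavasis [13]; see also Matsui [8]). We know of no published polynomial algorithm or hardness result for Weibull regression with unknown shape.

In this paper we show that the answer depends on censoring. We assume that $w\ge1$, that the regression has an intercept and no side constraints, and that the failure times cannot be fitted exactly.

* For complete samples, and for the *covered* censored samples defined below, the global problem is solvable in time polynomial in the input size and $\log(1/\varepsilon)$. No assumption is made on the origin of the data, on the conditioning of the covariates, or on the number of local maxima.
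* For general right censored samples this is impossible unless $\mathrm P=\mathrm{NP}$, although time polynomial in $1/\varepsilon$ is attainable.
* The obstruction is not particular to the Weibull law. An unknown shape parameter in any regular log-concave family makes censored regression NP-hard. Examples include the generalized gamma and Burr XII accelerated failure time models on compact shape intervals.

Section 2 states the problem. Section 3 shows that, for covered samples, the projected likelihood is holomorphic in discs whose radii do not depend on the observed values. Section 4 derives the algorithms, and Section 5 proves hardness.

## 2. Problem Statement

A sample consists of $N$ rational times $x_j$, rational row vectors $A_j\in\mathbb Q^p$ with first entry 1, and indicators $\delta_j$. Observation $j$ is a *failure* if $\delta_j=1$ and is *right censored* if $\delta_j=0$. Let $A$ be the matrix with rows $A_j$, and let $R=\sum_j\delta_j$. We assume throughout that no $\beta$ satisfies $x_j=A_j\beta$ for all failures. The *size* of the sample is its binary encoding length.

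Given densities $f_w$ with survival functions $S_w$, the log-likelihood is

$$L(\beta,\sigma,w)=\sum_{\delta_j=1}\ln\Big[\frac1\sigma f_w\Big(\frac{x_j-A_j\beta}{\sigma}\Big)\Big]+\sum_{\delta_j=0}\ln S_w\Big(\frac{x_j-A_j\beta}{\sigma}\Big),\tag{1}$$

where $\beta\in\mathbb R^p$ and $\sigma>0$. Until Section 5 we take the Weibull family:

$$f_w(y)=wy^{w-1}e^{-y^w}\,\mathbf 1_{y\ge0},\qquad S_w(y)=e^{-\max(y,0)^w},\qquad 1\le w<\infty .$$

As in [4], shapes $w<1$ are excluded because they make $L$ unbounded. Unlike [4], we do not require the location to be nonnegative. For $0<\varepsilon\le1/2$, a point is *$\varepsilon$-optimal* if its value is at least $\sup L-\varepsilon$.

A sample is *covered* if for each censored $j$ there are weights $\lambda_i\ge0$ on the failures, with sum 1, such that

$$A_j=\sum_i\lambda_iA_i,\qquad \lambda_0:=x_j-\sum_i\lambda_ix_i\ge0 .\tag{2}$$

This can be checked by linear programming. Complete samples are covered. So are samples in which each censored unit has the same covariates as a unit that failed no later. In particular, simply censored samples without covariates are covered.

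## 3. Properties

In Sections 3 and 4, $C$ and the constants implied by $O(\cdot)$ are absolute.

We use coordinates that remain well behaved as $w\to\infty$. Let $V\subset\mathbb R^N$ be the space of vectors $z=\tau x-A\gamma$. The coefficient $\tau=\tau(z)$ is a well-defined linear form on $V$. The all-ones vector $\mathbf 1$ lies in $V$, and $\tau(\mathbf 1)=0$. For $a=1/w\in(0,1)$, write

$$y=(x-A\beta)/\sigma=\mathbf 1+az,\qquad\text{so that}\qquad\tau(z)=1/(a\sigma)>0 .$$

For a scalar $z$ with $y=1+az>0$, define

$$T=\frac{\ln y}{a},\qquad Z=e^T,\qquad\zeta=\frac zy,\qquad Q=-\frac{\partial T}{\partial a}=\int_0^z\frac{t\,dt}{(1+at)^2}.$$

Then $\zeta=(1-e^{-aT})/a$ and $Q=(e^{-aT}-1+aT)/a^2$. These expressions give

$$\begin{aligned}&0\le\zeta\le T\le z\le Z&&\text{if }z\ge0,\\&|T|\le|\zeta|,\quad Z|\zeta|\le1,\quad ZQ\le1&&\text{if }z<0,\\&0\le Q\le|T|\,|\zeta|&&\text{always.}\end{aligned}\tag{3}$$

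For the second line, expand $|\zeta|$ and $Q$ in powers of $|T|$ and use $a<1$. For the third, use $|t/(1+at)|\le|\zeta|$ in the integral.

The log-likelihood becomes

$$F(z,a)=R\ln\tau(z)-\sum_j\psi_j(z_j,a),\qquad\psi_j=Z-\delta_j(1-a)T\ge0 .$$

When $y\le0$, we set $\psi_j=+\infty$ for a failure and $\psi_j=0$ otherwise. With primes denoting derivatives in $z$, we have for $y>0$

$$\psi_j'=\frac{Z-\delta_j(1-a)}y,\qquad\psi_j''=\frac{(1-a)(Z+\delta_ja)}{y^2},\tag{4}$$

$$\frac{\partial\psi_j}{\partial a}=\delta_jT-\big(Z-\delta_j(1-a)\big)Q,\qquad y\frac{\partial\psi_j'}{\partial a}=\delta_j-ZQ-\big(Z-\delta_j(1-a)\big)\zeta .\tag{5}$$

Thus $F(\cdot,a)$ is concave, and it is of class $C^1$ where finite. Projecting on the shape gives

$$P(a)=\max_{z\in V,\ \tau(z)>0}F(z,a).$$

PROPOSITION 1. *The maximum is attained. Let $z$ be a maximizer, and let $z_{\min}$ be its smallest coordinate among the failures. With sums taken over the indices such that $y_j>0$,*

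$$\sum Z_j=R,\qquad\sum\big(Z_j+\delta_j(1-a)\big)|\zeta_j|\le5N .\tag{6}$$

*Moreover $z_{\min}\le0$, and whenever $z_j\ge z_{\min}$,*

$$(1-a)\max(|\zeta_j|,|T_j|)\le5N,\qquad|T_j|\le10N/\sqrt{1-a}.\tag{7}$$

*Proof.* Replace each censored coordinate by a variable bounded below by $\max(z_j,-1/a)$. This does not change the supremum. These variables, the failure coordinates and $\tau$ range over a projection of a polyhedron, which is closed. Since the failures cannot be fitted exactly, $\tau$ is bounded by a multiple of $\max_{\delta_j=1}|z_j|$. Each $\psi_j$ grows at least linearly at $+\infty$. Hence the upper level sets are compact and the maximum is attained.

The first-order condition is $R\tau(v)/\tau(z)=\sum\psi_j'v_j$ for all $v\in V$. Taking $v=\mathbf 1+az$ gives $\sum Z_j=R$, and hence $z_{\min}\le0$. Taking $v=z$ gives

$$\sum_{z_j\ge0}Z_j\zeta_j+(1-a)\sum_{z_j<0}\delta_j|\zeta_j|=R+(1-a)\sum_{z_j\ge0}\delta_j\zeta_j+\sum_{z_j<0}Z_j|\zeta_j| .$$

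By (3), each sum on the right is at most $N$. This proves (6).

If $z_j\ge0$, then $0\le\zeta_j\le T_j\le\ln N$, and (7) follows. If $z_{\min}\le z_j<0$, then (6) and the monotonicity of $\zeta$ give $|T_j|\le|\zeta_j|\le5N/(1-a)$. This proves the first bound in (7), and the second when $a\le1/2$. For $a\ge1/2$, use $|T_j|=a^{-1}\ln(1+a|\zeta_j|)\le\sqrt{|\zeta_j|/a}$. □

PROPOSITION 2. *Let $z$ be as in Proposition 1, let $z_j\ge z_{\min}$, and let $\kappa>0$ be smaller than a suitable absolute constant. Let $\alpha,v\in\mathbb C$ satisfy*

$$|\alpha|\le\kappa a(1-a)/N,\qquad|v|\le\kappa y_j .$$

*Denote by a tilde the values at $(z_j+v,a+\alpha)$, using the principal logarithm. Then $\tilde T=T_j+O(\kappa)$, and*

$$\frac{\tilde a}a,\quad\frac{1-\tilde a}{1-a},\quad\frac{\tilde y}{y_j},\quad\frac{\tilde Z}{Z_j}\quad\text{are all }1+O(\kappa).$$

*If $v=0$, then also $|\tilde\zeta|\le2|\zeta_j|$ and $|\tilde Q|\le2Q_j$.*

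*Proof.* By (7), $\tilde y/y_j=1+\alpha\zeta_j+\tilde av/y_j=1+O(\kappa a)$ and $\alpha T_j=O(\kappa a)$. Therefore

$$\tilde T-T_j=\big(\ln(\tilde y/y_j)-\alpha T_j\big)/\tilde a=O(\kappa).$$

In the same way, $1+\tilde at=(1+at)(1+O(\kappa))$ for $t$ between $0$ and $z_j$. The integral defining $Q$ then gives the bound on $\tilde Q$. The other assertions are immediate. □

PROPOSITION 3. *For every sample and all $a,a'\in(0,1)$,*

$$|P(a)-P(a')|\le CN^2\big|\sqrt{1-a}-\sqrt{1-a'}\big| .$$

*Moreover $\sup L=\sup_{0<a<1}P(a)$.*

*Proof.* Keep a maximizer $z$ for $a$ fixed, and let $\alpha$ be real and as in Proposition 2. By that proposition and (3), (5), (6), (7), the indices with $z_j\ge z_{\min}$ contribute $O(N^2/\sqrt{1-a})$ to the derivative of $F(z,\cdot)$ at $a+\alpha$. Any other index is censored and has $z_j<0$, so $\psi_j(z_j,\cdot)$ is 1-Lipschitz by (3) and (5). Hence

$$P(a+\alpha)\ge P(a)-O\big(N^2|\alpha|/\sqrt{1-a}\big).$$

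Exchanging two nearby points shows that $P$ is locally Lipschitz, with $|P'|=O(N^2/\sqrt{1-a})$ almost everywhere. Integration gives the inequality.

Finally, any finite value of $L$ at $w=1$ can be approached by first lowering the intercept slightly and then increasing $w$ slightly. □

The next theorem is the basis of the algorithm. Its proof uses the local Hessian norm of interior point theory (Nesterov and Nemirovskii [10]). By (4), each failure supplies a barrier-like curvature of at least $a(1-a)/y_j^2$. This curvature vanishes at both ends of the shape range, but the influence of the shape, measured on the scale $a(1-a)$, vanishes at the matching rate.

THEOREM 1. *There is an absolute rational constant $\kappa_1\in(0,1)$ with the following property. For a covered sample, put*

$$\Lambda=\frac{N^2}R\lceil1+\log_2N\rceil,\qquad\rho(a)=\frac{\kappa_1a(1-a)}\Lambda .$$

*For each $a\in(0,1)$, the function $P$ extends holomorphically from $(a-\rho(a),a+\rho(a))$ to the disc $|\tilde a-a|<\rho(a)$, and $|P(\tilde a)-P(a)|\le N$ in this disc.*

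*Proof.* Let $z$ be a maximizer for $a$. For a censored $j$ and $v\in V$, condition (2) gives

$$v_j=\sum_i\lambda_iv_i+\lambda_0\tau(v),\qquad y_j=\sum_i\lambda_iy_i+a\lambda_0\tau(z).\tag{8}$$

In particular $z_j\ge z_{\min}$, so Proposition 2 applies to every index. On the complexification of $V$, define the norm

$$\|v\|^2=R\,\frac{|\tau(v)|^2}{\tau(z)^2}+\sum_j\psi_j''(z_j,a)|v_j|^2 .$$

We first show that

$$\frac{|\tau(v)|}{\tau(z)}\le K\|v\|,\qquad\max_j\frac{|v_j|}{y_j}\le K\|v\|,\qquad\text{where }K=5\sqrt{\frac N{Ra(1-a)}} .\tag{9}$$

The first inequality is clear. For a failure, (4) gives $|v_j|/y_j\le\|v\|/\sqrt{a(1-a)}$. For a censored index, (8) then gives

$$\frac{|v_j|}{y_j}\le\frac{\|v\|}{\sqrt{a(1-a)}}+\frac{\mu\|v\|}{\sqrt R},\qquad\mu=\frac{\lambda_0\tau(z)}{y_j}.$$

By (8) we have $\mu\le1/a$. By (8) and (7) we also have

$$\mu\le\frac{z_j-z_{\min}}{y_j}=\frac{1-y_{\min}/y_j}a\le T_j-T_{\min}\le\frac{10N}{1-a},$$

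where $y_{\min}$ and $T_{\min}$ are the values at $z_{\min}$. Thus $\mu^2\le10N/(a(1-a))$, and (9) follows.

Choose a real orthonormal basis for this norm. In that basis, let $\Gamma(v,\alpha)$ be the gradient of $-F(z+v,a+\alpha)$ with respect to $v$. Then $\Gamma(0,0)=0$ and $D_v\Gamma(0,0)=\mathrm{Id}$.

Fix a small absolute $\kappa$, and let $\|v\|\le\kappa/K$ and $|\alpha|\le\kappa a(1-a)/N$. By (9) and Proposition 2, $\Gamma$ is holomorphic on this region. Moreover, each Hessian weight $\psi_j''$ and $R/\tau^2$ differs from its value at $(0,0)$ by a factor $1+O(\kappa)$. The Cauchy–Schwarz inequality therefore gives

$$\|D_v\Gamma(v,\alpha)-\mathrm{Id}\|\le1/2 .\tag{10}$$

Next, (3), (6) and $T_j\le\ln N$ give $\sum Z_jQ_j\le N+5N\ln N$. Integrating the second formula of (5) from $a$ to $a+\alpha$, and using Proposition 2 and (6), we obtain

$$\|\Gamma(0,\alpha)\|\le K\sum_jy_j\big|\psi_j'(z_j,a+\alpha)-\psi_j'(z_j,a)\big|=O\big(K|\alpha|N(1+\ln N)\big).$$

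If $|\alpha|<\rho(a)$ and $\kappa_1$ is small enough relative to $\kappa$, this is at most $\kappa/(2K)$.

Together with (10), this shows that $v\mapsto v-\Gamma(v,\alpha)$ maps the ball $\|v\|\le\kappa/K$ into itself and contracts it by a factor $1/2$. The iterates starting from $0$ are holomorphic in $\alpha$ and converge uniformly. Their limit $v(\alpha)$ is therefore holomorphic, and $\Gamma(v(\alpha),\alpha)=0$.

For real $\alpha$ the limit is real, so $z+v(\alpha)$ is a maximizer by concavity. Hence $F(z+v(\alpha),a+\alpha)$ is the required extension. By (6), (7), (9) and Proposition 2, it differs from $P(a)$ by $O(\kappa N)$. This is at most $N$ for small $\kappa$. □

## 4. A Polynomial Algorithm

We first check that the inner problem can be solved in the bit model.

PROPOSITION 4. *For any sample, rational $a\in(0,1)$ and $\eta\in(0,1)$, one can compute $P(a)$ within $\eta$, together with rational $\beta,\sigma$ such that $L(\beta,\sigma,1/a)\ge P(a)-\eta$. The time is polynomial in the sizes of the sample and of $a$, and in $\log(1/\eta)$.*

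*Proof.* Use the variables $(\tau,\gamma)$. By (3) and (6), a maximizer satisfies $z_j\le N$ for all $j$, and $y_j\ge(1-a)/(6N)$ for the failures. At the point $(\tau_1,0)$ with $\tau_1=1/(2\|x\|_\infty)$, every $\psi_j$ is at most 3. Since all $\psi_j$ are nonnegative, a maximizer has $\tau\ge2^{-5N}\tau_1$.

Call a number moderate if its absolute value is at most 2 raised to a fixed polynomial in the input size. The failure coordinates of a maximizer lie in $[-1/a,N]$ and determine $\tau$. Hence $\tau$ is moderate, by Cramer's rule. Any $\gamma'$ that preserves the failure coordinates, and satisfies $\tau x_j-A_j\gamma'\le\max(z_j,-1/a)$ for censored $j$, is also optimal. By Cramer's rule again, this system has a moderate solution.

These bounds define an explicit rational polytope that contains a maximizer and a neighborhood of $(\tau_1,0)$. On this polytope $F$ is concave, has a moderate Lipschitz constant, and can be evaluated to $k$ bits in time polynomial in $k$ and the input size. The ellipsoid method maximizes such a function within $\eta$ in polynomial time [5, Chapter 4]. The change of variables back to $(\beta,\sigma)$ is rational. □

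### 4.1. Covered Samples

By Theorem 1, $P$ can be replaced by a piecewise polynomial. This is the usual way of maximizing an analytic function with known bounds (see, e.g., [7]).

ALGORITHM PROFILE

**1. Initialization.** Set $k\leftarrow\lceil\log_2(8N/\varepsilon)\rceil$. Using Proposition 3, choose a power of two $a_0<1/2$, of order $\varepsilon^2/N^4$, such that $P$ varies by at most $\varepsilon/8$ on each of $(0,a_0]$ and $[1-a_0,1)$.

**2. Subdivision.** Starting from $a_0$, form consecutive cells $[a,a+h]$ until $1-a_0$ is covered. For each cell, $h$ is the largest power of two not exceeding $\rho(a)/4$.

**3. Interpolation.** In each cell, compute $P$ within $2^{-k}\varepsilon/8$ at $k+1$ equally spaced points, including the endpoints. Form the interpolating polynomial.

**4. Maximization.** Find a cell and a rational point $a^*$ in it at which the interpolant is within $\varepsilon/8$ of the maximum over all cells. Return the point given by Proposition 4 for $a^*$ and $\eta=\varepsilon/8$.

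THEOREM 2. *For a covered sample, Algorithm* PROFILE *finds a rational $\varepsilon$-optimal point of the Weibull log-likelihood (1) over $w\ge1$, in time polynomial in the size of the sample and $\log(1/\varepsilon)$. It solves*

$$O\Big(\frac{N^2}R\,\log N\,\log^2\frac N\varepsilon\Big)$$

*convex programs. For a complete sample this number is $O(N\log N\log^2(N/\varepsilon))$.*

*Proof.* Across each cell, $\ln(a/(1-a))$ increases by at least an absolute positive constant times $1/\Lambda$. Hence there are $O(\Lambda\log(N/\varepsilon))$ cells, which gives the stated count. Their endpoints are dyadic numbers with $O(\log(N/\varepsilon))$ bits.

On a cell $[a,a+h]$, Theorem 1 and Cauchy's estimate give

$$|P^{(k+1)}|/(k+1)!\le N\,(2/\rho(a))^{k+1}.$$

Exact interpolation therefore has error at most $N2^{-k-1}\le\varepsilon/16$. The $i$th Lagrange polynomial is bounded on the cell by $\binom ki$, so the evaluation errors add at most $\varepsilon/8$. Each interpolant is thus within $\varepsilon/4$ of $P$. Adding the losses from Steps 1 and 4, the returned value is within $2(\varepsilon/4)+3(\varepsilon/8)<\varepsilon$ of $\sup L$.

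The interpolants have degree at most $k$ and rational coefficients of polynomial size. Their maxima can be approximated in polynomial time by real root isolation. Proposition 4 accounts for the remaining work. □

### 4.2. Arbitrary Right Censored Samples

PROPOSITION 5. *For any right censored sample, an $\varepsilon$-optimal point can be found by solving $O(N^2/\varepsilon)$ convex programs, in time polynomial in the size of the sample and $1/\varepsilon$.*

*Proof.* Apply Proposition 4 with $\eta=\varepsilon/8$ at the points $a=1-(i/M)^2$, $0<i<M$, and keep the best. By Proposition 3, an integer $M=O(N^2/\varepsilon)$ makes the grid error at most $\varepsilon/2$. □

## 5. Hardness for Censored Samples

We now show that $1/\varepsilon$ cannot be replaced by $\log(1/\varepsilon)$ in Proposition 5 unless $\mathrm P=\mathrm{NP}$. The proof works for general error families. In this section constants may depend on the family.

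### 5.1. Regular Families

Let $f_w$, $w\in I$, be upper semicontinuous log-concave densities indexed by an interval $I$. Put

$$\theta=(c,\tau,w),\qquad f_\theta(y)=\tau f_w(\tau y+c),\qquad\ell(t,w)=\ln f_w(t),$$

where $\tau>0$. For an interior point $w_0$ of $I$, let $\theta_0=(0,1,w_0)$, and let $Y$ have density $f=f_{w_0}$. We call the family *regular* if the following conditions hold for some $w_0$.

**(R1)** There are open intervals $J$ and $W\ni w_0$ such that $f_w(t)$ is continuous on $\mathbb R\times W$ and is positive there exactly when $t\in J$. On $J\times W$ the function $\ell$ is smooth and $\ell_{tt}<0$. On each compact subset, $\ell$ and its derivatives of order at most two can be evaluated to $k$ bits in time polynomial in $k$.

**(R2)** If $f_\theta\to f$ in $L^1$, then $\theta\to\theta_0$.

**(R3)** At $\theta_0$, the score $\nabla_\theta\ln f_\theta(Y)$ has mean zero. Its covariance matrix is finite, positive definite, and equal to $-\mathbb E\,\nabla_\theta^2\ln f_\theta(Y)$.

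**(R4)** On $J\times W$, both $|\ell_{ww}|$ and the largest eigenvalue of $\nabla^2\ell$ are bounded above by a polynomial in $t$.

The Weibull family is regular on every interval $I\subset[1,\infty)$ with an interior point $w_0>2$, including $I=[1,\infty)$. Condition (R1) is clear, and (R3) is classical [16]. For (R2), the quantiles of levels $1-\exp(-e^i)$, $i=-1,0,1$, are $(e^{i/w}-c)/\tau$, and these determine $\theta$ continuously. For (R4), write $Z=t^w$. Then $\ell_{ww}=-(1+Z\ln^2Z)/w^2$. Completing the square bounds the largest eigenvalue by

$$\frac{\ell_{tw}^2}{|\ell_{tt}|}=\frac{(1-Z-Z\ln Z)^2}{(w-1)(1+wZ)} .$$

Two further examples are the log-gamma densities $e^{wt-e^t}/\Gamma(w)$ and the log-Burr densities $we^t/(1+e^t)^{w+1}$, on any nondegenerate compact interval $I\subset(0,\infty)$. These are the error laws of the two accelerated failure time models named in the introduction. In both cases $\ell_{tw}$ and $\ell_{ww}$ are bounded, (R3) is standard, and (R2) follows from the convergence of types theorem.

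The next proposition shows that every regular shape parameter creates a direction of positive curvature. The identity behind it is an infinitesimal form of McCann's displacement convexity of entropy [9].

PROPOSITION 6. *For a regular family there is a smooth function $\varphi$, with compact support in $J$, such that*

$$\mathcal I(\varphi):=\mathbb E\big[\ell_{tt}\varphi^2+2\ell_{tw}\varphi+\ell_{ww}\big]-(\mathbb E\varphi')^2>0 ,$$

*where all functions are evaluated at $(Y,w_0)$.*

*Proof.* Let $h=\ell_w(\cdot,w_0)$ and $s_\varphi=-(\varphi f)'/f$. Integration by parts gives

$$\mathbb E\,\ell_{tw}\varphi=\mathbb E\,hs_\varphi,\qquad\mathbb E\,s_\varphi^2=\mathbb E\,\varphi'^2-\mathbb E\,\ell_{tt}\varphi^2 .$$

Since $\mathbb E\ell_{ww}=-\mathbb Eh^2$, it follows that

$$\mathcal I(\varphi)=\operatorname{Var}\varphi'-\mathbb E(h-s_\varphi)^2 .\tag{11}$$

Choose smooth functions $h_k$ with mean zero and compact support in $J$ that converge to $h$ in $L^2(f)$. Put $\varphi_k(t)=-f(t)^{-1}\int_{-\infty}^th_kf$. Then $\varphi_k$ has compact support and $s_{\varphi_k}=h_k$. So the last term of (11) tends to zero.

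Define $\varphi_\infty$ from $h$ in the same way. Then $\varphi_k\to\varphi_\infty$ locally uniformly, and $\varphi_k'=-h_k-\ell_t\varphi_k\to\varphi_\infty'$ locally in $L^2$. If $\varphi_\infty$ were affine, $h$ would be a linear combination of the other two scores, $\ell_t$ and $1+t\ell_t$. This would contradict (R3). Hence $\varphi_\infty'$ is nonconstant on some compact interval, and $\liminf\operatorname{Var}\varphi_k'>0$. □

We also need a standard envelope for log-concave densities.

PROPOSITION 7. *Let $g$ be an upper semicontinuous log-concave density with mode $\nu$. Suppose that $m^{-1}\sum_{j=1}^m\ln g(y_j)\ge-C_1$, and put $d=m^{-1}\sum_j|y_j-\nu|$. Then $d\le e^{C_1}$. If moreover $d\ge c_1(1+|\nu|)$ with $c_1>0$, then*

$$g(t)\le e^{K_1-|t|/K_1}\quad\text{for all }t,\tag{12}$$

*where $K_1$ depends only on $C_1$ and $c_1$.*

*Proof.* Let $M=g(\nu)$, and suppose $g(t)=Me^{-b}$. Integrating between $\nu$ and $t$ gives

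$$1\ge M|t-\nu|\int_0^1e^{-bs}\,ds\ge\frac{M|t-\nu|}{1+b}.$$

Hence $g(t)\le Me^{1-M|t-\nu|}$, and so $-C_1\le\ln M+1-Md\le-\ln d$. Under the additional hypothesis, these inequalities bound $|\nu|$ and confine $M$ to a compact subset of $(0,\infty)$. □

### 5.2. A Fixed Set of Failures

For $y\in\mathbb R^m$, let

$$H(y,\theta)=\sum_{j=1}^m\ln f_\theta(y_j),\qquad G(y)=\sup_\theta H(y,\theta).$$

Call a vector *symmetric* if its first two coordinates are equal, and put $e=(1,-1,0,\dots,0)$. For symmetric $y$, the function $s\mapsto H(y+se,\theta)$ is even and concave. Consequently

$$G(y+se)\ \text{is nonincreasing in }|s|\quad\text{when $y$ is symmetric.}\tag{13}$$

PROPOSITION 8. *For a regular family there are an integer $m$, a symmetric vector $y^*\in\mathbb Q^m$, symmetric vectors $e_0,e_1$, and a multiple $e_2$ of $e$, with the following properties. Write $G^*=G(y^*)$.*

(i) *The vectors $\mathbf 1,y^*,e_0,e_1,e_2$ are linearly independent, and the $e_i$ can be computed to $k$ bits in time polynomial in $k$.*

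(ii) *$G$ is smooth near $y^*$. For $y$ near $y^*$, all $\theta$ with $H(y,\theta)\ge G^*-1$ lie in a fixed compact set $U\subset\mathbb R\times(0,\infty)\times W$.*

(iii) *As $s=(s_0,s_1,s_2)\to0$,*

$$G\Big(y^*+\sum_is_ie_i\Big)=G^*+s_0+s_1^2-s_2^2+O(|s_0||s|+|s|^3).$$

*Proof.* Let $Y_2,Y_3,\dots$ be independent with density $f$, and put $Y_1=Y_2$. Fix a realization for which the empirical distribution functions converge uniformly, and the averages of $\ln f(Y_j)$ and of all integer powers $|Y_j|^k$, $k\ge1$, converge to their expectations. Write $\mathbf Y=(Y_1,\dots,Y_m)$.

*Localization.* This is a standard consistency argument for log-concave densities (cf. [11]). We claim that for every closed ball $U$ centered at $\theta_0$,

$$\limsup_{m\to\infty}\ \sup\Big\{\frac{H(y,\theta)}m:\ \theta\notin U,\ \|y-\mathbf Y\|_\infty\le\frac1m\Big\}<\mathbb E\ln f(Y).\tag{14}$$

Suppose not. Then along a subsequence there are such vectors $y$, and densities $g_m=f_{\theta_m}$ with $\theta_m\notin U$, whose average log-likelihoods are at least $\mathbb E\ln f(Y)-o(1)$. The empirical distribution functions of these vectors also converge uniformly. Since the limit is nondegenerate, Proposition 7 gives a common envelope (12). By Helly's theorem, a further subsequence of $g_m$ converges pointwise, and hence in $L^1$, to a density $g$.

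For fixed $b$, the functions $\max(\ln g_m,-b)$ have uniformly bounded variation. Their empirical averages therefore converge to $\mathbb E\max(\ln g(Y),-b)$. Letting $b\to\infty$ gives $\mathbb E\ln g(Y)\ge\mathbb E\ln f(Y)$, so $g=f$ almost everywhere. This contradicts (R2) and proves (14).

Now $H(\mathbf Y,\theta_0)/m\to\mathbb E\ln f(Y)$, and $e^H$ is continuous for $w\in W$. Hence $H(\mathbf Y,\cdot)$ has maximizers $\hat\theta=(\hat c,\hat\tau,\hat w)$ for large $m$, and they tend to $\theta_0$.

*Smoothness.* By (R4), the Hessian $\nabla_\theta^2\ln f_\theta(y)$ is bounded above by a polynomial in $y$ times the identity, for $\theta$ near $\theta_0$. Use this bound for the observations outside a large compact interval $J_0\subset J$. Use uniform continuity and (R3) for those inside $J_0$. It follows that, for a small fixed ball $U$ and all large $m$, the Hessian of $H(\mathbf Y,\cdot)$ is negative definite on the convex subset of $U$ where $H$ is finite.

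Thus $\hat\theta$ is unique and nondegenerate. By (14) and the compactness of $U$, the maximizers for $y$ near $\mathbf Y$ are near $\hat\theta$. The implicit function theorem shows that they are unique and depend smoothly on $y$. So $G$ is smooth near $\mathbf Y$. For large $m$, (14) also gives (ii) at any $y^*$ close enough to $\mathbf Y$.

*Positive curvature.* Take $\varphi$ from Proposition 6, and evaluate the derivatives of $\ell$ at $(t_j,\hat w)$, where $t_j=\hat\tau Y_j+\hat c$. Put

$$b=-\frac1m\sum_j\ell_t\,\varphi(t_j),\qquad B_j=\frac{\varphi(t_j)-bt_j}{\hat\tau}.$$

Then $B$ is symmetric and $b\to\mathbb E\varphi'$. Stationarity gives $\sum_j\ell_t\,t_j=-m$, and hence

$$\nabla G(\mathbf Y)\cdot B=\hat\tau\sum_j\ell_tB_j=0 .$$

Consider the curve

$$y=\mathbf Y+sB,\qquad\theta=\big((1+sb)\hat c,\ (1+sb)\hat\tau,\ \hat w+s\big).$$

Along it, $\tau y_j+c=t_j+s\varphi(t_j)+s^2b\hat\tau B_j$. The second derivative of $H/m$ at $s=0$ is therefore

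$$-b^2+\frac1m\sum_j\big(\ell_{tt}\varphi(t_j)^2+2\ell_{tw}\varphi(t_j)+\ell_{ww}\big).$$

This tends to $\mathcal I(\varphi)>0$, by the compact support of $\varphi$ and (R4). Since $G\ge H$ along the curve, with equality at $s=0$, we obtain $\nabla^2G(\mathbf Y)[B,B]>0$ for large $m$. Fix such an $m\ge6$.

*Choice of the vectors.* Replace $\mathbf Y$ and $B$ by nearby rational symmetric vectors $y^*$ and $B^*$. Derivatives of $G$ are now taken at $y^*$. The identity $G(\lambda y+\mu\mathbf 1)=G(y)-m\ln\lambda$ gives

$$\nabla G\cdot y^*=-m,\qquad\nabla G\cdot\mathbf 1=0,\qquad\nabla^2G\,\mathbf 1=0 .$$

The vector $B^*+m^{-1}(\nabla G\cdot B^*)y^*$ is orthogonal to $\nabla G$ and close to $B$. Normalize it to a vector $e_1$ with $\nabla^2G[e_1,e_1]=2$.

By symmetry, $\nabla G\cdot e=0$ and $\nabla^2G[e,e_1]=0$. The maximizer at $y^*+se$ is even in $s$, so $\nabla^2G[e,e]=2\tau^2\ell_{tt}<0$, evaluated at the maximizer and the first observation. Normalize $e$ to a vector $e_2$ with $\nabla^2G[e_2,e_2]=-2$.

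These relations show that $\mathbf 1,y^*,e_1,e_2$ are independent. Choose a rational symmetric vector that lies outside their span and is not orthogonal to $\nabla G$. Normalize it to a vector $e_0$ with $\nabla G\cdot e_0=1$. Taylor's formula gives (iii).

Finally, the maximizer at $y^*$ is a nondegenerate zero of $\nabla_\theta H(y^*,\cdot)$. By (R1), Newton's method from a fixed rational starting point computes it to $k$ bits in polynomial time. The same then holds for $\nabla G$, for $\nabla^2G$ (a Schur complement of $\nabla^2H$), and for the $e_i$. □

### 5.3. The Reduction

The objects in Proposition 8 depend only on the family, so they are constants of the reduction. The failures will supply a nonconcave quadratic objective, and the censored observations will act as linear constraints. As in [8, 13], the aim is to place exponentially many vertices on a parabola. We use a cone over the Klee–Minty cube, which is known to have a planar shadow with exponentially many vertices (Gärtner et al. [3]).

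THEOREM 3. *Fix a regular family, for instance the Weibull family with $w\ge1$. Consider the maximization of (1) over $w\in I$, for samples with a suitable fixed number of failures and all other observations censored at one common later time. The following tasks are NP-hard:*

(a) *finding an $\varepsilon$-optimal point, with $\varepsilon$ given in binary;*

(b) *given that a global maximizer exists, finding a vector within distance $1/6$, in the maximum norm, of the coefficient vector $\beta$ of some global maximizer.*

*Moreover, under the exponential time hypothesis there is $b>0$ such that task* (a) *cannot be performed in time $\varepsilon^{-b}$ times a polynomial in the size of the sample.*

The exponential time hypothesis [6] asserts that, for some $c>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{cn})$.

*Proof.* Take a 3-SAT formula with $n$ variables and no repeated clauses, so that there are $O(n^3)$ clauses. We may assume that $n$ is large. Put $\Delta=64^{-n}$. Implied constants do not depend on the formula.

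*The cone.* For $\xi=(\xi_0,\dots,\xi_n)$, set $\xi_{n+1}=0$. Give the $i$th variable the value $\xi_i$, and give its negation the value $\xi_0-\xi_i$. Let $\chi_k$ run through the linear forms

$$\xi_i-\xi_{i+1}/8,\qquad\xi_0-\xi_i-\xi_{i+1}/8\qquad(1\le i\le n),$$

together with one form for each clause: the sum of its three literal values minus $7\xi_0/8$. Let $\mathcal K$ be the cone on which all $\chi_k$ are nonnegative. At $\xi^\circ=(1,\frac12,\dots,\frac12)$, every $\chi_k$ is at least $1/4$.

Define $q(\xi)=\sum_{i=1}^n64^{1-i}(\xi_i-\xi_{i+1}/8)$. By telescoping,

$$D(\xi):=\xi_0q(\xi)-\xi_1^2=\sum_{i=1}^n64^{1-i}\Big(\xi_i-\frac{\xi_{i+1}}8\Big)\Big(\xi_0-\xi_i-\frac{\xi_{i+1}}8\Big).\tag{15}$$

On $\mathcal K$ we have $0\le\xi_i\le\xi_0$, $0\le q\le2\xi_0$ and $D\ge0$. We use two facts.

(A) A satisfying assignment gives a point $\xi\in\mathcal K$ with $\xi_0=1$ and $D(\xi)=0$. Indeed, working down from $i=n$, set $\xi_i=1-\xi_{i+1}/8$ for a true variable and $\xi_i=\xi_{i+1}/8$ for a false one. Every true literal then has value at least $7/8$.

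(B) If $\xi\in\mathcal K$, $\xi_0=1$ and $D(\xi)<\Delta$, then no $\xi_i$ lies in $[1/4,3/4]$, and rounding $\xi_1,\dots,\xi_n$ gives a satisfying assignment. Indeed, a coordinate in that interval would make its term in (15) at least $64^{-i}\ge\Delta$. Also, each clause has a literal of value above $1/4$, and hence above $3/4$.

*The sample.* Round the $e_i$ to rational vectors $\tilde e_i$ with error $O(\Delta^{12})$, keeping $\tilde e_0,\tilde e_1$ symmetric and $\tilde e_2$ parallel to $e$. Define

$$s_0=2\Delta^8\xi_0-\Delta^{10}q(\xi),\qquad s_1=\Delta^5\xi_1,\qquad s_2=\Delta^4\xi_0,\qquad y(\xi)=y^*+\sum_is_i\tilde e_i .$$

The coefficient vector is $\beta=(u,\xi)$, where $u$ is the intercept. There are $m$ failures at the times $y_j^*$, with covariates chosen so that their residuals $x_j-A_j\beta$ equal $y_j(\xi)-u$. Fix a rational $X_0>\max_jy_j^*$. For each $k$ there is one observation censored at $X_0$, with residual $X_0-\Delta^{-13}\chi_k(\xi)-u$.

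All entries have $O(n)$ bits and can be computed in polynomial time. By Proposition 8(i), the failures cannot be fitted exactly. Put $\theta=(-u/\sigma,1/\sigma,w)$, and let $S_\theta$ be the survival function of $f_\theta$. Then

$$L=H(y(\xi),\theta)+\sum_k\ln S_\theta\big(X_0-\Delta^{-13}\chi_k(\xi)\big).\tag{16}$$

Write $\Phi(s)=G(y^*+\sum s_i\tilde e_i)-G^*$. For $s$ near zero, Proposition 8 gives

$$\Phi(s)=s_0+s_1^2-s_2^2+O(|s_0||s|+|s|^3+\Delta^{12}).\tag{17}$$

For bounded $\xi$, substitution yields

$$\Phi(s(\xi))=\Delta^8-\Delta^8(\xi_0-1)^2-\Delta^{10}D(\xi)+\Delta^{10}(\xi_0-1)q(\xi)+O(\Delta^{12}).\tag{18}$$

Linear independence gives $m^{-1}\sum_j|y_j(\xi)-\nu|\ge c_1(1+|s|+|\nu|)$ for all $\xi$ and $\nu$, with a constant $c_1>0$. Hence, by Proposition 7,

$$H(y(\xi),\theta)\ge G^*-1\quad\Longrightarrow\quad|s|=O(1)\ \text{ and }\ f_\theta(t)\le e^{K_1-|t|/K_1}.\tag{19}$$

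*Lower bound.* Suppose that the formula is satisfiable. Take the point from (A), add $\Delta^{12}\xi^\circ$ to it, and choose $\theta$ to maximize $H$. By (18), $H=G^*+\Delta^8+O(\Delta^{12})$. Each argument of $S_\theta$ in (16) is at most $X_0-1/(4\Delta)$. By (19), the censored terms together contribute $O(n^3e^{-1/(4K_1\Delta)})=O(\Delta^{12})$. Thus

$$\sup L\ge G^*+\Delta^8-O(\Delta^{12}).\tag{20}$$

*Upper bound.* Consider any point with $L\ge G^*$. The censored terms are nonpositive, so $\Phi(s)\ge L-G^*\ge0$ and (19) applies. In particular $H\le mK_1$, so every censored term is bounded below by a constant. By the envelope in (19), its argument is bounded above. Therefore $\chi_k(\xi)\ge-O(\Delta^{13})$ for all $k$, and

$$\xi':=\xi+\Delta^{12}\xi^\circ\in\mathcal K .$$

Put $r=\xi_0'$ and $s'=s(\xi')=s+O(\Delta^{12})$. Membership in $\mathcal K$ gives

$$s_2'=\Delta^4r,\qquad|s_1'|\le\Delta s_2',\qquad0\le s_0'\le2\Delta^4s_2' .$$

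Since $s$ is bounded, $s_0$ and $s_1$ tend to zero uniformly as $n\to\infty$. For any fixed small $t>0$, (17) gives $\Phi(s_0,s_1,t)<0$ when $n$ is large. Then (13) and $\Phi(s)\ge0$ force $|s_2|<t$. Thus $s\to0$ uniformly, and (17) gives

$$0\le\Phi(s)\le3\Delta^8r-\tfrac12\Delta^8r^2+O(\Delta^{12}).$$

Hence $r\le7$, so $\xi'$ is bounded and $q(\xi')\le14$. Apply (18) to $\xi'$, and use $14\Delta^{10}|r-1|\le\frac12\Delta^8(r-1)^2+98\Delta^{12}$. We obtain

$$L\le G^*+\Delta^8-\tfrac12\Delta^8(r-1)^2-\Delta^{10}D(\xi')+O(\Delta^{12}).\tag{21}$$

*Decoding.* Assume again that the formula is satisfiable. By (20), the set $\{L\ge G^*\}$ is nonempty. On this set $\xi$ is bounded, and $\theta\in U$ by Proposition 8(ii). Since $e^L$ is continuous on $\mathbb R^{n+1}\times U$, a global maximizer exists.

Take $\varepsilon=\Delta^{11}/2=2^{-66n-1}$. By (20) and (21), every $\varepsilon$-optimal point satisfies

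$$(r-1)^2=O(\Delta^3),\qquad D(\xi')\le\Delta/2+O(\Delta^2).$$

So (B) applies to $\xi'/r$, which differs from $\xi$ by $o(1)$. The coordinates $\xi_1,\dots,\xi_n$ therefore lie outside $[1/3,2/3]$, and comparing them with $1/2$ gives a satisfying assignment. Any vector within $1/6$ of $\xi$ gives the same assignment.

An algorithm for (a) or (b) thus decides satisfiability: run it within its time bound, round its output, and test the assignment. This proves both hardness statements. A running time of $\varepsilon^{-b}$ times a polynomial would solve 3-SAT in time $2^{66bn}n^{O(1)}$. For small $b$ this contradicts the exponential time hypothesis. □

The reduction uses an exponentially small tolerance and covariates of very different magnitudes. It is a worst-case statement, and by Proposition 5 a polynomially small tolerance could not give hardness for the Weibull family unless $\mathrm P=\mathrm{NP}$. Algorithm PROFILE has not been tested numerically, and its constants have not been optimized.

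To conclude, projection on the shape solves Weibull location regression with $w\ge1$ globally, in polynomial time and in any dimension, for complete and covered samples. Under general censoring, the two goals distinguished in [4] have different complexities. A nearly optimal value can be obtained in polynomial time for every fixed tolerance, whereas locating the optimal parameters within a fixed distance is NP-hard.
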